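# The percolation threshold of higher-order PageRank with long lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleich, Lim, and Yu proposed multilinear PageRank as a substitute for higher-order PageRank, whose stationary distribution is too large to store. We determine how well any efficient method can approximate the exact ranking when the surfer consults $d\ge2$ earlier states, at lags that are part of the input. For fixed $d$ and rational damping factor $\alpha$, the answer is the survival probability $\theta$ of oriented site percolation on $\mathbb Z^d$ with density $\alpha$. For every fixed $\varepsilon>0$, a 1-norm error of $\theta+\varepsilon$ is attainable in polynomial time. If $\varepsilon<\theta$, an error of $\theta-\varepsilon$ is PSPACE-hard to attain, even with uniform teleportation. The computational transition is therefore at the percolation threshold $p_d$, which exceeds the multilinear threshold $1/d$. For tensors given by circuits and lags given in binary, the transition is unconditional. At the same point the worst-case mixing time, for largest lag $L$ and polynomially many states, changes from $O(L\log L)$ to $\exp(L^{\Omega(1)})$. Finally, building on Gács's automaton, we show that some one-dimensional two-neighbor cellular automaton is non-ergodic under uniform noise of rate $1-\alpha$ if and only if $\alpha>p_2\approx0.7055$.

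## 1. Introduction

PageRank scores the states of a Markov chain by the long-run behavior of a surfer who follows the chain with probability $\alpha$ and teleports otherwise. For any fixed $\alpha<1$, the scores are unique and cheap to compute. Gleich, Lim, and Yu [12] carried this construction over to chains with memory. Uniqueness survives, but a surfer who remembers $L$ visits among $n$ states has a stationary distribution with $n^L$ entries. They therefore turned to the rank-1 approximation of Li and Ng [17]. For a tensor with $d$ history indices, it gives the multilinear PageRank equation
$$
\mathbf x=\alpha\,\underline{\mathbf P}\mathbf x^{d}+(1-\alpha)\mathbf v. \tag{1.1}
$$
They proved that (1.1) is well behaved for $\alpha<1/d$ and showed that both uniqueness and convergence can fail for larger $\alpha$.

Equation (1.1) is a proxy for the exact higher-order ranking. Later work has studied the proxy [4, 9, 22], the convergence of the exact chain [13], and sparse power methods for it [15]. We address the question underneath: when can the exact ranking be approximated efficiently by any method at all?

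We study a surfer who applies the tensor to the states visited $\ell_1,\dots,\ell_d$ steps ago (Section 3). These are the Markov chains with partial connections of Kharin and Petlitskii [16], with teleportation added. The tensor stays small however long the memory is, and the rank-1 approximation is (1.1) for every choice of lags. The simplest case is a surfer who consults the current state and one state from long ago.

Our main result is an exact formula for the approximability of this ranking (Theorem 3.3). Fix $d\ge 2$ and a rational $\alpha$. Unless P = PSPACE, the infimum of the 1-norm errors attainable in polynomial time is the probability $\theta$ that the origin starts an infinite open path in oriented site percolation on $\mathbb Z^d$. Up to the critical density $p_d$, every fixed accuracy is attainable. Above it, even ordering two states whose scores differ by a constant is PSPACE-hard. With succinct inputs, no complexity assumption is needed (Theorem 3.4). The convergence of the power method changes at the same point (Theorem 3.5). For $d=2$, the customary value $\alpha=0.85$ is on the hard side.

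The algorithm (Section 4) is the familiar percolation argument for noisy cellular automata [8, 19], and we claim little novelty for it. Our contribution is that it cannot be improved. To show this, we build a surfer that runs an exponentially long computation for any $\alpha>p_d$ (Section 5). Three things make this difficult. Surviving paths can be arbitrarily scarce, uniform teleportation forges plausible states, and a stationary distribution gives us no control over the initial history. We combine a controller that any forgery can derail with a memory that is written so slowly that a derailed controller does little harm.

Several earlier results are close in spirit. Weitz [26] and Sly [25] located a computational transition for the hard-core model at a threshold on a tree; ours is at a critical point of a lattice. Convergence questions for Markov chains described by circuits are known to be PSPACE-hard [7]. On trees, Mossel [24] showed that large alphabets let information survive down to the percolation threshold. Gács [10, 11] built one-dimensional automata that tolerate sufficiently small noise, and McCann and Pippenger [21] tolerate high noise by using many neighbors. As Marsan, Sablik, and Törmä [20] point out, the behavior of the known robust automata at intermediate noise is not understood. In Section 6 we use Gács's theorem to find the exact range of uniform noise that a one-dimensional two-neighbor automaton can withstand. Only that section relies on his theorem.

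## 2. Background

We fix notation, recall the two PageRank models, and collect the percolation estimates that we use.

### 2.1. Notation

The tensor $\underline{\mathbf P}$ has order $m=d+1\ge3$ and $n$ states. It is nonnegative and sums to one over its first index. The all-ones vector is $\mathbf e$, the unit vectors are $\mathbf e_i$, and $\mathbf y(A)=\sum_{i\in A}y_i$. The *mixing time* of a chain is the number of steps after which the worst-case total variation distance to stationarity is at most $1/4$. After $k$ times as many steps, that distance is at most $2^{-k}$. Constants may depend on $d$ and $\alpha$.

### 2.2. Higher-order and multilinear PageRank

A higher-order PageRank chain with memory $L$ follows a transition rule depending on the last $L$ states with probability $\alpha$. Otherwise it draws the next state from a stochastic vector $\mathbf v$. Its *reduced form* is the ordinary Markov chain on the last $L$ states. This chain has a unique stationary distribution, and the power method has 1-norm error at most $2(1-(1-\alpha)^L)^k$ after $Lk$ steps [12]. That guarantee is exponentially slow in $L$. Treating the consulted states as independent gives (1.1).

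### 2.3. Oriented percolation

Declare each site of $\mathbb Z^d$ *open* independently with probability $\alpha$, and *closed* otherwise. A *path* is a sequence $z_0,z_1,\dots,z_k$ with steps in $\{\mathbf e_1,\dots,\mathbf e_d\}$ in which $z_1,\dots,z_k$ are open. We then write $z_0\to z_k$. The *level* of a site is the sum of its coordinates.

Let $\theta_r$ be the probability that a path with $r$ steps ends at the origin, and put
$$
\theta=\theta(d,\alpha)=\lim_{r\to\infty}\theta_r .
$$
By reflection, $\theta$ is the probability that the origin is open and starts an infinite path. There is a critical value $p_d\in(1/d,1)$ such that $\theta>0$ exactly when $\alpha>p_d$ [5, 6]. For $\alpha<p_d$, the sequence $\theta_r$ decays exponentially [1, 23]. Numerically $p_2\approx0.7055$, and $p_2\le3/4$ is proved in [18].

For $\alpha>p_d$ there are $c,C>0$ with the following properties [14, Theorems 4.3 and 4.9].

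- **(P1)** The probability that $0$ starts a path with $k$ steps but no infinite path is at most $Ce^{-ck}$.
- **(P2)** For a set $A$ of sites on one level, the probability that no infinite path starts in $A$ is at most $Ce^{-c|A|}$.
- **(P3)** Let $z$ have level $k$ and $\|z-(k/d)\mathbf e\|_\infty\le ck$. The probability that $0$ starts an infinite path, some site of level $0$ reaches $z$, and $0\not\to z$ is at most $Ce^{-ck}$.

Statements (P1) and (P2) also hold for paths traced backward. In [14], (P3) is stated for directions inside a convex limit shape with nonempty interior. Here that shape is invariant under coordinate permutations, so the diagonal is such a direction.

Given an integer $B$, call a site *lasting* if a path with $B$ steps starts there, *deep* if one ends there, and *core* if it is both.

**Lemma 2.1.** *Let $\alpha>p_d$. There are an integer $\kappa\ge4$ and $c'>0$ such that, for all large $B$, the following both hold with probability at least $1-e^{-c'B}$.*

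- **(U)** *If $0$ is lasting, then $0\to z$ for every deep $z\in\kappa B\mathbf e+[-3B,3B]^d$.*
- **(E)** *The box $[0,2B]^d$ contains a core site.*

*Both events depend only on the sites in $[-B,(\kappa+3)B]^d$.*

*Proof.* Choose $\kappa$ so large that (P3) applies to every $z$ in (U). By (P1), outside an exponentially unlikely event, a lasting origin starts an infinite path and each deep $z$ is reached from level $0$. Now apply (P3) and a union bound over $z$.

For (E), apply (P2) to the sites of $[0,B]^d$ on level $B$, of which there are more than $B$. After $B$ steps, an infinite path from one of them is at a core site of $[0,2B]^d$. ∎

## 3. PageRank with lags

We now define the problem and state the main results.

**Definition 3.1 (PageRank with lags).** Let $\ell_1,\dots,\ell_d$ be positive integers with maximum $L$. Consider the higher-order PageRank chain
$$
\Pr(S_t=i\mid S_{t-1},S_{t-2},\dots)=\alpha\,\underline P(i,S_{t-\ell_1},\dots,S_{t-\ell_d})+(1-\alpha)v_i .
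$$
Its *PageRank vector* $\mathbf y$ is the stationary distribution of a single state $S_t$.

The lags $1,\dots,d$ give the chain of [12] for an order-$(d+1)$ tensor. General lags give that chain for a tensor of order $L+1$ with only $d$ active history indices.

**Example 3.2.** Take $d=2$ and states $\{0,1\}$. Let the tensor return the larger of its two arguments, and always teleport to $0$. Then $y_1=0$ for all lags. Equation (1.1) reads $x_1=\alpha(2x_1-x_1^2)$, and it acquires the second solution $x_1=(2\alpha-1)/\alpha$ once $\alpha>1/2$.

The exact ranking has a transition of its own, at a larger value of $\alpha$. An approximation $\hat{\mathbf y}$ below may be any vector; it need not sum to one.

**Theorem 3.3.** *Fix $d\ge2$, a rational $\alpha\in(0,1)$, and $\varepsilon>0$. The input consists of the rational entries of $\underline{\mathbf P}$ and $\mathbf v$, together with the lags.*

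1. *A deterministic polynomial-time algorithm returns $\hat{\mathbf y}$ with $\|\hat{\mathbf y}-\mathbf y\|_1\le\theta+\varepsilon$. The lags may be written in binary.*
2. *If $\varepsilon<\theta$, it is PSPACE-hard to return $\hat{\mathbf y}$ with $\|\hat{\mathbf y}-\mathbf y\|_1\le\theta-\varepsilon$.*
3. *If $\alpha>p_d$, it is PSPACE-hard to decide which of two given states has the larger score, even when the scores differ by at least a positive constant depending only on $d$ and $\alpha$.*

*Parts 2 and 3 hold with $\mathbf v=\mathbf e/n$, $\ell_1=1$, and lags written in unary.*

With unary lags, repeated squaring of the reduced transition matrix attains any fixed accuracy in polynomial space. So PSPACE is the right class.

In a *succinct instance*, the states are the bit strings of a given length, $\mathbf v$ is uniform, and the lags are in binary. The tensor is a Boolean circuit that maps $d$ states and some fair random bits to a state. A second circuit recognizes a set $A$ of states.

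**Theorem 3.4.** *Fix $d,\alpha,\varepsilon$ as above. For succinct instances, $\mathbf y(A)$ can be estimated within $\theta/2+\varepsilon$, with probability at least $2/3$, in randomized polynomial time. If $\varepsilon<\theta/2$, estimating it within $\theta/2-\varepsilon$ is EXPSPACE-hard. In particular, no randomized polynomial-time algorithm does so.*

**Theorem 3.5.** *Fix $d\ge2$. If $\alpha<p_d$, the reduced chain has mixing time $O(L\log(2L))$ for every tensor, teleportation vector, and choice of lags. If $p_d<\alpha<1$, then for infinitely many $L$ there is an instance with uniform teleportation, $L^{O(1)}$ states, and mixing time $\exp(L^{\Omega(1)})$.*

## 4. Algorithms

Attach three independent variables to every time $t\in\mathbb Z$: a mark that is *open* with probability $\alpha$, a sample from $\mathbf v$, and a random number for sampling from $\underline{\mathbf P}$. Given a history $(S_t)_{t\le0}$, the surfer follows the tensor at open times and teleports at closed times. The *parents* of $t$ are the times $t-\ell_i$. The map
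$$
\varphi(u)=u_1\ell_1+\dots+u_d\ell_d
$$
sends the steps of $\mathbb Z^d$ to the lags.

Search backward from $t$ in layers. The first layer is $\{t\}$. Each later layer consists of the previously unvisited parents of the open times in the layer before it. The search *stops by layer $r$* if that layer has no open time.

**Lemma 4.1.** *The search stops by layer $r$ with probability at least $1-\theta_r$. In that case it visits at most $r^d$ times, and if $t\ge rL$, the variables attached to them determine $S_t$.*

*Proof.* We use the lifting argument of Benjamini and Schramm [3]. Put $z(t)=0$. When $t'-\ell_i$ is first discovered from $t'$, put $z(t'-\ell_i)=z(t')-\mathbf e_i$. Since $\varphi(z(t'))=t'-t$, distinct times receive distinct sites. Copy each newly revealed mark to its site, and give all remaining sites independent marks. This produces independent percolation on $\mathbb Z^d$. An open time in layer $r$ gives a path with $r$ steps ending at the origin, which proves the first claim.

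The visited times have the form $t-\varphi(u)$ with $u\in\{0,\dots,r-1\}^d$, and they exceed $t-rL$. If the search stops, every parent of a visited open time has been visited. The states can then be evaluated in increasing order of time. ∎

*Proof of the upper bounds in Theorems 3.3–3.5.* Choose a constant $r$ with $\theta_r\le\theta+\varepsilon$. Start the chain in stationarity and put
$$
\hat y_i=\Pr(\text{the search from $rL$ stops by layer } r\text{ and }S_{rL}=i).
$$
Then $0\le\hat{\mathbf y}\le\mathbf y$ and $\|\hat{\mathbf y}-\mathbf y\|_1\le\theta_r$. We compute $\hat{\mathbf y}$ exactly by summing over the marks and states of at most $r^d$ times. This takes polynomial time.

For a succinct instance, simulate the search. Score a run $1$ if it stops with a state in $A$, $0$ if it stops with another state, and $1/2$ if it does not stop. The mean score is within $\theta_r/2$ of $\mathbf y(A)$, and $O(\varepsilon^{-2})$ runs estimate it well enough.

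Finally, drive two initial histories with the same random variables. After $(r+1)L$ steps, their last $L$ states agree with probability at least $1-L\theta_r$. For $\alpha<p_d$, a choice $r=O(\log(2L))$ makes this at least $3/4$. ∎

Sampling also gives a cheaper randomized algorithm for explicit instances. It attains error $\theta_r+\varepsilon$ from $O(n/\varepsilon^2)$ runs and stores only $n$ counters besides the current search.

## 5. Hardness above the threshold

Throughout this section $\alpha>p_d$ and $\mathbf v$ is uniform. We construct a surfer whose state displays the output of a long computation whenever the current time is deep.

Almost all states will be *blank*, so almost every teleportation is recognizable as a loss of information. The rare teleportations to other states are *faults*. They still occur exponentially often during the computation. We keep the data in long-lived *records* that travel along separate families of paths. A global *controller* reads the records and supplies the contents of new ones. A fault may derail the controller, but it recovers quickly. Records are created at rare random times, so few are written before it does.

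### 5.1. The computation

A *recurrence of period $s$* has the form
$$
a_i=g_i(a_{i-u_i},a_{i-u_i'}),\qquad a_i\in\{0,1\},\qquad 2\le u_i,u_i'\le s, \tag{5.1}
$$
where the Boolean function $g_i$ and the integers $u_i,u_i'$ depend only on $i\bmod s$. A *solution* is any sequence obtained by extending $s$ consecutive initial bits.

Such recurrences can iterate a circuit $G:\{0,1\}^r\to\{0,1\}^r$. List its fan-in-two gates in topological order, followed by copies of its outputs, with the first output last. Let the inputs refer to the output copies in the preceding repetition of the list. Insert dummy gates so that references go back at least two places, and pad the length to any sufficiently large power of two $s\ge4r$. In every solution, after a bounded number of repetitions, the terms $a_{js}$ are the first coordinates along an orbit of $G$.

For a space-bounded machine and its input, let $G$ act on an answer bit, a $q$-bit counter, and a machine configuration. Here $2^q$ exceeds the running time. Normally $G$ increments the counter and advances the machine, leaving halted configurations fixed. When the counter overflows, $G$ stores in the answer bit whether the configuration is accepting, and restarts the machine. From any starting point, the answer bit is correct forever after $2^{q+1}$ iterations.

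### 5.2. The lags

Let $s$ be a large power of two. The notation $o(1)$ refers to $s\to\infty$, uniformly over recurrences and initial histories. Put $B=s^2$, let $W$ be the least power of two that is at least $(\kappa+6)B$, and set
$$
\begin{gathered}
K=s^3,\qquad b=2W^{d-1},\qquad Q=64sK(4B)^d,\qquad N=Q^2W^d,\\
T_0=W^2N^2,\qquad \Lambda=8N^2T_0,\qquad T=sQ^2\Lambda,\qquad T_1=T/(4s),\\
M=2T,\qquad \rho=Q/T,\qquad H=4^sT .
\end{gathered}
$$
All are powers of two, and all but the horizon $H$ are polynomially bounded in $s$. Information spreads everywhere in time $T_0$, the controller runs in time $\Lambda$, one term of (5.1) takes time $T_1$, and a record lives for time $T$.

The lags are
$$
\ell_i=W^{i-1}\quad(i<d),\qquad \ell_d=N-\sum_{i<d}\ell_i .
$$
Thus $\ell_1=1$, $L<N$, and $\varphi(\mathbf e)=N$. Since $\ell_d\ge W^{d-1}$, the map $\varphi$ is injective on every box of side less than $W$. Write $\langle t\rangle$ for the distance from $t$ to the nearest multiple of $N$. Then
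$$
\langle\varphi(u)\rangle\le\Bigl|\sum_{i<d}(u_i-u_d)\ell_i\Bigr|\le b\qquad\text{for }u\in[0,W)^d. \tag{5.2}
$$

Define paths, and lasting, deep, and core times, in $\mathbb Z$ by using the lags as steps. We use three immediate facts. A time reached from a deep time is deep. A time that reaches a lasting time is lasting. A path spanning at least $BN$ units of time has a lasting start and a deep end. Also, each time is deep with probability $\theta_B=\theta+o(1)$.

Call $t$ *regular* if (U) and (E) hold for the marks of the times $t+\varphi(u)$. By injectivity and Lemma 2.1, this fails with probability at most $e^{-c'B}$.

**Lemma 5.1.** *Suppose all times in $[-T,H+2T]$ are regular. Then the following hold within $[-T/2,H+T]$.*

1. *If $t$ is lasting, $t'$ is deep, and $t'-t\ge T_0$, then $t\to t'$.*
2. *Each lasting $t$ starts a path that passes $H+T$ and on which every $t'$ satisfies $\langle t'-t\rangle\le b$.*
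3. *In each interval of length at least $4BN$, the fraction of core times is at least $1/(2(4B)^d)$.*
4. *Each deep time $t\ge0$ has a deep parent.*

*Proof.* For part 1, write $t'-t=k\kappa BN+h$ with $0\le h<\kappa BN$. Then $k\ge\kappa N$, so we can choose integers $0=h_0\le\dots\le h_k=h$ with increments at most $B$. By (E), for $0<j<k$ there is a core time
$$
t_j=t+j\kappa BN+h_j+\varphi(u_j),\qquad u_j\in[0,2B]^d .
$$
Put $t_0=t$ and $t_k=t'$. Since $\ell_1=1$, each difference $t_{j+1}-t_j$ lies in $\varphi(\kappa B\mathbf e+[-3B,3B]^d)$. Hence $t_j\to t_{j+1}$ by (U).

For part 2, continue the same construction with all $h_j=0$. Every time on the resulting path is $t+j\kappa BN+\varphi(u)$ for some $u\in[0,(\kappa+5)B]^d$, so (5.2) applies.

For part 3, (E) assigns a core time in the interval to each time in its first half. Each core time is assigned at most $(2B+1)^d$ times. For part 4, use parts 3 and 1 to reach $t$ from a much earlier core time. ∎

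### 5.3. The tensor

A *live* state has six fields:

- a *depth* in $\{1,\dots,B\}$;
- a *clock* in $\{0,\dots,M-1\}$;
- a *register*, a *channel*, and a *result*, each of $O(\log M)$ bits;
- at most one *record*.

A record has an age $a\in[0,T]$ with $\langle a\rangle\le b$, a *stamp* $\sigma\in\mathbb Z_M$, and a bit. If it is held at time $t$, its *birth time* is $\beta=t-a$ and its *phase* is $\sigma-\beta\bmod M$.

There are $s^{O(1)}$ live states. Add blank states until $n$ is a power of two and the live fraction is at most $1/(sT)$. Then $n=s^{O(1)}$, and each time is a fault with probability at most $1/(sT)$. Blank states have depth $0$ and hold nothing. A state of depth $B$ is *mature*.

**The controller.** Suppose the clock reads $t+f\bmod M$ at time $t$, for some offset $f$. The clock divides time into *cycles* of length $\Lambda$, and each cycle into $2N^2$ *slots* of length $4T_0$. The *window* of a cycle starting at $t_0$ is $[t_0-T/2,t_0)$. The *position* of a record is $\beta+f\bmod N$.

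The controller is a sequential program whose memory is the register. It runs once per cycle. In each slot it requests one position, and it receives either nothing or a record with that position born in the window. A *pass* requests each position once. The program has two steps.

1. For each position in turn, request its record, and then use a pass to count the records with the same phase. Among the phases with count at least $K$, let $\psi$ be the first in the order $f+1,\dots,f+M-1$. If there is none, let $\psi=f$.
2. Let *period $i$* consist of the times with $\lfloor(t+\psi)/T_1\rfloor=i$, and let period $k$ contain $t_0$. For $k-s\le i<k$, one pass finds the majority $\hat a_i$ of the bits of the records born in period $i$, with ties resolved to $0$. Compute $g_i(\hat a_{i-u_i},\hat a_{i-u_i'})$ for $i=k$ and $i=k+1$. Also compute the *display bit* $\hat a_i$, where $i$ is the multiple of $s$ in $[k-s,k)$.

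The result consists of $\psi-f$, the index $k\bmod 8s$, and these three bits. The program uses at most $N(N+1)+5N\le2N^2$ slots, and periods $k-s,\dots,k-1$ lie in the window. It needs only $\beta+f$ and the phase minus $f$, both modulo $M$. These can be read from clocks, ages, and stamps. Records are sent on the channel in this form, with a fixed total order in which "nothing" is least.

**The transition rule.** At an open time $t$, the tensor produces a live state as follows.

- **Depth.** Take one plus the largest depth of a parent, capped at $B$.
- **Clock.** Take the minimum of $(C_{t-\ell_i}+\ell_i)\bmod M$ over the mature parents, where $C$ denotes the clock. This minimum rule comes from self-stabilizing clock synchronization [2].
- **Register and result.** A mature parent in the same slot, as judged by the new clock, offers its register, channel, and result unchanged. A mature parent in the preceding slot feeds its channel to the controller and offers the updated register, an empty channel, and its result. If that slot ended a cycle, it offers the newly computed result and a reset register instead. Copy the register and result offered by the first mature parent.
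- **Record.** Increase the age of each parent's record by the corresponding lag. Discard those with $a>T$ or $\langle a\rangle>b$, and keep the first that remains.
- **Spark.** With probability $\rho$, the time is a *spark*. If the new state is mature, a spark replaces its record by a new one. The new record has age $0$, stamp $t+\psi$, and the bit computed for the period containing $t$, all taken from the result field.
- **Channel.** Take the largest offered channel. In the first quarter of a slot, include the state's own record in this maximum if it has the requested position and was born in the window.

If there is no mature parent, the clock, register, channel, and result take fixed default values. Cases left unspecified are filled in arbitrarily. We toss the spark coin at every time, open or closed, independently of everything else.

All tensor entries lie in $\{0,\rho,1-\rho,1\}$. Let $A_0$ and $A_1$ be the sets of mature states with display bit $0$ and $1$.

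### 5.4. Recovery of the controller

Call a time $t>3\Lambda$ *calm* if $[t-3\Lambda,t]$ contains no fault.

**Lemma 5.2.** *Assume the regularity hypothesis of Lemma 5.1, and let $t\le H$ be calm. Then $S_t$ is mature if and only if $t$ is deep.*

*If $t$ is deep, its result field comes from a run of the controller in the preceding cycle, with one offset $f$ shared by all deep times from the start of that cycle to $t$. Each request in this run returns the largest eligible record held at a core time in the first quarter of its slot. The offset does not change until the next fault.*

*Proof.* Consider a fault-free interval beginning at $t_1\ge1$.

**Depth.** From time $t_1+BN$ on, depth $B$ is equivalent to a chain of $B$ open times, and hence to being deep. From $t_2=t_1+T_0$ on, the mature parents of a deep time are therefore exactly its deep parents. There is at least one by Lemma 5.1. Note that a deep parent of a core time is core.

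**Clock.** Say that a step from $t'$ to $t''$ *wraps* if $C_{t'}+t''-t'\ge M$. We claim that some interval $[w,w+3T_0]\subseteq[t_2,t_2+7T_0]$ contains no wrapping step between core times.

If all core times in $[t_2,t_2+3T_0]$ have clock greater than $M/2$, take $w=t_2$, since a wrap would produce a clock less than $N$. Otherwise some core time $t'$ in that interval has $C_{t'}\le M/2$. Along a path, the clock grows by at most the elapsed time. By Lemma 5.1, all core times in $[t'+T_0,t'+4T_0]$ then have clock at most $M/2+4T_0<M-N$. Take $w=t'+T_0$.

On $[w,w+3T_0]$, the integer $C_{t'}-t'$ is nonincreasing along paths of core times. At each core time from $w+N$ on, it equals its value at some core parent. Every core time in $[w,w+N)$ reaches every core time in $[w+2T_0,w+3T_0]$. So on the latter interval, $C_{t'}-t'$ equals its minimum $f$ over the core times in $[w,w+N)$.

A later deep time inherits its offset modulo $M$ along a chain of deep parents. That chain meets $[w+2T_0,w+2T_0+N)$, at a time that is lasting and hence core. Thus all deep times from $t_1+8T_0$ until the next fault have offset $f$.

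**Controller.** Consider a cycle that starts at least $N$ steps after this synchronization. All deep times in its first slot hold the reset register. Suppose all deep times in some slot hold the same register, and consider a deep time among the last $N$ of that slot. By Lemma 5.1, it is reached from every core time in the first quarter. It is reached from no other deep time in that quarter, since such a path has a lasting start. Its channel is therefore the maximum in the statement, which is the same for all these times.

It follows that all deep times in the next slot hold the same updated register. By induction, all deep times in the next cycle hold the same result. For calm $t$, the preceding cycle starts after $t-2\Lambda$, which leaves enough time for synchronization. ∎

### 5.5. Reliability of the records

An *event* is a positive time that is a fault or a spark. Two distinct events $\tau,\tau'$ *collide* if $|\tau-\tau'|\le T$ and $\langle\tau-\tau'\rangle\le3b$. A spark at a core time is a *core spark*. A core spark $\tau>T$ is *sound* if it collides with no event.

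**Lemma 5.3.** *Consider the run in Lemma 5.2 for a calm deep time $t\in(2T,H]$. Every returned record was created by a fault or by a spark at a lasting time. The record of a sound spark in the window is returned whenever its position is requested.*

*Proof.* Copying preserves birth times, stamps, and bits. Records from the initial history have expired after time $T$. A returned record was therefore created at an event that reaches a core time, and that event is lasting.

A record created at an event $\tau'$ can be held only at times $t'\in[\tau',\tau'+T]$ with $\langle t'-\tau'\rangle\le2b$. This holds for faults too, because both $t'$ and $\tau'$ are within $b$ of the birth time modulo $N$.

Let $\tau$ be sound. Its state is mature, so it creates a record. Follow the path in part 2 of Lemma 5.1 until time $\tau+T$. A competing record or a new spark on this path would come from an event colliding with $\tau$. So the record is copied along the whole path.

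The path visits the first quarter of every slot of the run, and it does so at core times. Another eligible record with the same position would also come from an event colliding with $\tau$. Hence this record is the one returned. ∎

Let $\mathcal G$ be the following event.

- **(G1)** All times in $[-T,H+2T]$ are regular.
- **(G2)** Every interval of length $T_1$ in $[1,H]$ contains at least $4K$ core sparks.
- **(G3)** Within $[1,H+2T]$, every interval of length $4\Lambda$ contains fewer than $s$ sparks. Every interval of length $8T$ contains fewer than $s$ faults, and at most $10s$ of its events collide with another of its events.
- **(G4)** The interval $[1,8T]$ contains no fault, no colliding pair, and no two sparks within $2\Lambda$ of each other.

Appendix A shows that $\Pr(\mathcal G)=1-o(1)$.

**Proposition 5.4.** *On $\mathcal G$, for any initial history, there are a phase $\psi$ and a solution $(a_i)$ of (5.1) with the following properties. The initial bits of the solution belong to periods in $(4T,5T]$. At every calm $t\in(6T,H]$, the state is mature exactly when $t$ is deep. In that case it displays $a_i$, where $i$ is a multiple of $s$ among the $s+1$ periods preceding that of $t$.*

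*Proof.* We first use the fault-free initial interval to remove the influence of the history. We then show that later faults do no harm.

**Agreement on a phase.** By (G4), the offset $f$ is constant on $(T,8T]$. List the core sparks in $(T,6T]$ as $\tau_1<\tau_2<\cdots$. All are sound.

For $\tau_j>2T$, Lemma 5.3 shows that the run used by $\tau_j$ sees exactly the records of $\tau_{i(j)},\dots,\tau_{j-1}$, for some nondecreasing index $i(j)$. The record of $\tau_{j-1}$ is included because sparks are more than $2\Lambda$ apart. By (G2), $j-i(j)\ge K$.

Let $\Psi_j$ be the set of phases other than $f$ that occur at least $K$ times among these records. The phase $\psi_j$ written by $\tau_j$ is the first element of $\Psi_j$, or $f$ if $\Psi_j$ is empty. Passing from $j$ to $j+1$ drops some old records and adds one whose phase is in $\Psi_j\cup\{f\}$. Hence $\Psi_{j+1}\subseteq\Psi_j$. In particular, $\psi_j$ is nondecreasing in the order $f+1,\dots,f+M-1,f$.

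Now let $\tau_j>3T$, so that every record it sees was written after $2T$. If $\psi_j=f$, the phase stays $f$. Otherwise at least $K$ earlier terms of this monotone sequence equal $\psi_j$, so the most recent $K$ terms do. Then $\psi_j\in\Psi_{j+1}$, and $\psi_{j+1}=\psi_j$. All core sparks in $(3T,6T]$ therefore write one phase $\psi$. From now on, periods refer to this phase.

**Agreement on a solution.** A core spark in $(4T,6T]$ that lies in period $i$ writes $g_i(\hat a_{i-u_i},\hat a_{i-u_i'})$. Both majorities are over all core sparks of completed periods, since $u_i,u_i'\ge2$. The bit thus depends only on $i$.

Choose $s$ consecutive periods inside $(4T,5T]$, and extend their bits to a solution $(a_i)$. Call a record *correct* if it has phase $\psi$ and carries the bit $a_i$ of its birth period. By induction on periods, all core sparks in $(5T,6T]$ write correct records.

**Survival.** We prove by induction on calm deep $t\in(6T,H]$ that the run used at $t$ finds $\psi$ and computes only correct majorities. A spark at such a time then writes a correct record, because $t$ lies in period $k$ or $k+1$ of that run.

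The window of the run lies in $(5T,t)$. By Lemma 5.3 and the induction hypothesis, an incorrect returned record comes from a fault or from a spark that is not calm. By (G3), there are fewer than $s$ relevant faults, and each is followed within $3\Lambda$ by fewer than $s$ sparks. So a pass returns at most $s+s^2<K$ incorrect records.

On the other hand, each period in the window contains at least $4K-10s-s^2\ge3K$ sound and calm sparks. Their records are correct and are returned in every pass. Step 1 therefore selects $\psi$, whatever the current offset $f$ is, and every majority in step 2 is correct. The claims about the displayed bit follow from Lemma 5.2. ∎

### 5.6. The lower bounds

*Proof of Theorem 3.3, part 2.* Given an instance of a PSPACE-complete problem with answer $a\in\{0,1\}$, build the recurrence of Section 5.1. Then build the tensor. This takes polynomial time, and $L$ is polynomially bounded.

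Start the chain in stationarity. One iteration of $G$ takes time $sT_1=T/4$, and $q\le s/4$, so the answer bit is correct long before time $H$. The time $H$ is calm with probability $1-o(1)$ and deep with probability $\theta+o(1)$. Proposition 5.4 gives
$$
\mathbf y(A_a)=\theta+o(1),\qquad \mathbf y(A_{1-a})=o(1). \tag{5.3}
$$
If $\|\hat{\mathbf y}-\mathbf y\|_1\le\theta-\varepsilon$, then
$$
\hat{\mathbf y}(A_a)-\hat{\mathbf y}(A_{1-a})\ge\varepsilon-o(1).
$$
After padding $s$ beyond a fixed constant, this is positive and reveals $a$. ∎

*Proof of Theorem 3.3, part 3.* Fix a rational $\gamma>0$ with $\alpha'=\alpha(1-\gamma)>p_d$, and make the construction for $\alpha'$. Single out three blank states $z_0,z_1,z_2$. With probability $\gamma$, let the tensor replace its output by $z_0$, $z_1$, or $z_2$, according as that output lies in $A_0$, in $A_1$, or in neither.

Regard these times as closed. The proof above applies with density $\alpha'$, so (5.3) holds with $\theta(d,\alpha')$. Moreover,
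$$
y_{z_j}=\frac{\gamma}{1-\gamma}\,\mathbf y(A_j)+o(1)\qquad(j=0,1).
$$
So $z_a$ outranks $z_{1-a}$ by a positive constant. ∎

*Proof of the lower bound in Theorem 3.4.* Use an exponential-space machine. Then $s$ is exponential in a polynomial of the input length. The standard circuits for one machine step and for a ripple-carry counter let us compute $g_i,u_i,u_i'$ from $i$ in time polynomial in $\log s$. States and lags have $O(\log s)$ bits, and a spark uses $\log_2(1/\rho)$ fair bits. The transition rule is therefore a circuit that can be built in polynomial time.

By (5.3), an estimate of $\mathbf y(A_1)$ within $\theta/2-\varepsilon$ reveals the answer. The last assertion of the theorem follows from $\mathrm{BPP}\subseteq\mathrm{PSPACE}\subsetneq\mathrm{EXPSPACE}$. ∎

*Proof of the lower bound in Theorem 3.5.* Let $G$ increment a counter with $q=\Theta(s)$ bits, with the leading bit as its first coordinate. Put
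$$
\Delta=2^{\lfloor q/2\rfloor}T/4,\qquad \Delta'=2^{q-1}T/4 .
$$
Start in stationarity and choose $t$ uniformly from $[H/4,H/2]$. With probability $1-o(1)$, the leading bit is the same near $t$ and $t+\Delta$, and is opposite near $t+\Delta'$. Whether $t$ is deep is independent of whether $t+\Delta'$ is deep.

Consider the probability that two states are both mature and display different bits. By Proposition 5.4, it is $o(1)$ at separation $\Delta$ and $\theta^2+o(1)$ at separation $\Delta'$. If the worst-case distance to stationarity after $\Delta$ steps is $\eta$, both probabilities are within $\eta$ of $2\mathbf y(A_0)\mathbf y(A_1)$. Hence $\eta\ge\theta^2/2-o(1)$. The mixing time is therefore $\Omega(\Delta)=\exp(L^{\Omega(1)})$. ∎

## 6. A fixed tensor

The tensors above grow with the lags. We now take $d=2$ and show that a single tensor with entries in $\{0,1\}$ also detects the threshold.

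With lags $L$ and $L+1$, such a chain looks locally like a cellular automaton on $\mathbb Z$. At each step, a cell applies a fixed rule to its own state and that of its left neighbor with probability $\alpha$. Otherwise it takes a uniformly random state. The automaton is *ergodic* if its law converges weakly to the same limit from every initial configuration.

**Theorem 6.1.** *Let $0<\alpha<1$. There are a finite alphabet and a two-neighbor rule for which this automaton is non-ergodic if and only if $\alpha>p_2$.*

We use the following theorem of Gács [11]; see Section 2.5 of its arXiv version and also [20, Section 2.2].

**Theorem 6.2 (Gács).** *There are a finite alphabet $\Sigma$, a rule $\Gamma:\Sigma^3\to\Sigma$, a map $h:\Sigma\to\{0,1\}$, configurations $\xi^0,\xi^1$, and $\varepsilon_0>0$ with the following property. Let $\sigma(j,r)$ be a random process with $\sigma(\cdot,0)=\xi^a$. Say that it errs at $(j,r+1)$ if*
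$$
\sigma(j,r+1)\ne\Gamma\bigl(\sigma(j-1,r),\sigma(j,r),\sigma(j+1,r)\bigr).
$$
*Suppose that, conditionally on the process up to time $r$, any $k$ given cells all err at time $r+1$ with probability at most $\varepsilon_0^k$. Then $\Pr(h(\sigma(j,r))=a)\ge2/3$ for all $j$ and $r$.*

*Proof of Theorem 6.1.* Identify space-time with $\mathbb Z^2$, so that the parents of $z$ are $z-\mathbf e_1$ and $z-\mathbf e_2$. If $\alpha\le p_2$, then $\theta=0$, and the backward search proves ergodicity, as in [19, Proposition 3.6].

Suppose $\alpha>p_2$. We simulate $\Gamma$, first with a rule that may depend on the site. As before, blank states hold nothing, and a fault is a teleportation to a state that is not blank.

Let $B$ be a large square, $W=(\kappa+6)B$, and $\mathbf u=\mathbf e_1-\mathbf e_2$. A *segment* at $z$ is the set $\{z+i\mathbf u:0\le i<B\}$. In round $r$, simulated cell $j$ has an input segment at $2Wj\mathbf u+r\kappa(B+W)\mathbf e$ and an output segment $\kappa B\mathbf e$ further on. The *region* between two segments consists of the sites on lattice routes from the first to the second, excluding the first segment.

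**Cleaning.** Order $\Sigma$. Each input site supplies its symbol, or the least symbol if it has none. In the region between the input and output segments, each open site takes the largest symbol offered by its parents, if any.

Cleaning *succeeds* if the region has no fault and the connected pairs of input and output sites form a product $X\times Z$ with $X\ne\emptyset$ and $|Z|\ge\sqrt B$. Exactly the output sites in $Z$ then hold a symbol, and they all hold the same one. We call it the *value* of the cleaning. Different cells have disjoint cleaning regions.

**Transport.** The output symbols of cells $j-1$, $j$, and $j+1$ are copied in separate fields along paths to the next input segment of cell $j$. A site of that segment that receives all three applies $\Gamma$. Any other site of the segment holds no symbol.

**Estimates.** Apply (U) with parameter $B$ for cleaning and with parameter $W$ for transport. With probability tending to one as $B\to\infty$, the connected pairs between two such segments are exactly the pairs of a lasting site and a deep site. By (P2), any given set of at least $\sqrt B$ starting sites contains a lasting site with probability tending to one. Applying (P2) backward to $\sqrt B$ disjoint parts of a segment shows that it contains at least $\sqrt B$ deep sites with probability tending to one.

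Given $\eta>0$, we can therefore choose $B$, and then a small enough fault probability, so that the following hold.

1. Each cleaning succeeds with probability at least $1-\eta$, whatever its inputs are.
2. Suppose the cleanings of $j-1,j,j+1$ succeed in round $r$. Given everything up to the output level of that round, with probability at least $1-\eta$ the next cleaning of $j$ succeeds and its value is $\Gamma$ of their three values.

The events in item 2 use disjoint regions for cells at distance at least $\kappa+3$.

**A homogeneous rule.** The rule just described has finitely many states and is periodic under a finite-index subgroup $\mathcal L$ of $\mathbb Z^2$. Let a live state be a tuple indexed by $\mathbb Z^2/\mathcal L$. Compute its component $c$ by the rule for class $c$, from components $c-\mathbf e_1$ and $c-\mathbf e_2$ of the respective parents. This rule is the same at every site, and reading component $z+\mathcal L$ at each site $z$ recovers the periodic system. Add enough blank states to obtain the required fault probability under uniform noise.

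**The conditional error bound.** Start with every site of each output segment of round $0$ holding $\xi^a(j)$, and put $\sigma(\cdot,0)=\xi^a$. We count these cleanings as successful.

For $r\ge1$, let $\mathcal F_r$ contain everything up to the input level of round $r$, including the earlier values of $\sigma$. If the cleaning of $(j,r)$ succeeds, let $\sigma(j,r)$ be its value. If it fails, draw $\sigma(j,r)$ independently from the conditional law of that value given $\mathcal F_r$ and success. The cleanings are independent given $\mathcal F_r$. With this definition, their failure indicators remain independent, each with probability at most $\eta$, even after conditioning on $\sigma(\cdot,r)$.

An error at $(j,r+1)$ requires a failure of one of three cleanings in round $r$, or a failure of item 2. Among any $k$ cells, choose at least $k/(\kappa+3)$ at mutual distance at least $\kappa+3$. Given $\mathcal F_r$ and $\sigma(\cdot,r)$, they all err with probability at most $(4\eta)^{k/(\kappa+3)}$. For small $\eta$ this is at most $\varepsilon_0^k$, so Theorem 6.2 applies.

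The largest symbol held in an output segment therefore has $h$-value $a$ with probability at least $2/3-\eta$. In every round, some output segment lies within one fixed finite interval of cells. The laws on that interval for $a=0$ and $a=1$ remain at total variation distance at least $1/3-2\eta$. The automaton is not ergodic. ∎

**Remark 6.3.** For this fixed tensor, the PageRank chain with lags $L$ and $L+1$ has mixing time $\Omega(L^2)$. Indeed, for large $L$ the map $\varphi$ is injective on the backward cone of a segment of height at most $L/2$. The two initial configurations thus remain distinguishable for $\Omega(L)$ levels, each of which takes about $L$ steps. Below $p_2$, every tensor mixes in $O(L\log L)$ steps.

## 7. Discussion

The threshold $1/d$ in [12] is the percolation threshold of a $d$-ary tree, which is the dependence structure that the rank-1 approximation assumes. The exact chain with fixed lags has commuting steps, and its threshold is that of $\mathbb Z^d$.

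For third-order tensors this gives three regimes. For $\alpha<1/2$, both vectors are easy to approximate. For $1/2<\alpha\le p_2$, equation (1.1) can have several solutions, while the exact ranking can still be approximated to any fixed accuracy in polynomial time. For $\alpha>p_2$, no polynomial-time method improves on the error $\theta$ by a constant unless P = PSPACE. A higher-rank approximation does not escape this bound if it can be computed in polynomial time.

These are worst-case results about long lags. For bounded lags, the reduced chain has polynomial size. The hard tensors have polynomially many states, but the exponent is large. We also make no claim about the complexity of solving (1.1) itself.

Two questions remain open here. For a fixed tensor we have proved non-ergodicity and quadratic mixing time, and we do not know whether computing its PageRank vector is already hard for every $\alpha>p_d$. We also do not know how quickly the noise threshold for $n$-state automata approaches $1-p_2$ as $n$ grows.

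## Appendix A. The probability of the event $\mathcal G$

We verify that each of (G1)–(G4) fails with probability $o(1)$. The first three use a union bound over $O(H)=4^ss^{O(1)}$ times or intervals.

**Regularity.** Each time is irregular with probability at most $e^{-c's^2}$. This proves (G1).

**Core sparks.** Condition on marks satisfying (G1). The spark coins are independent of the marks. By Lemma 5.1, the number of core sparks in an interval of length $T_1$ is binomial with mean at least
$$
\frac{\rho T_1}{2(4B)^d}=8K .
$$
By the Chernoff bound, it is less than $4K$ with probability at most $e^{-K}$. This proves (G2).

**Faults and sparks.** An interval of length $8T$ has at most $8/s$ faults in expectation. An interval of length $4\Lambda$ has $4\rho\Lambda\le8/s$ sparks in expectation. By independence across times, either count reaches $s$ with probability at most $(8/s)^s$.

**Collisions.** Times are events independently, each with probability at most $2\rho$. In an interval of length $8T$, the expected number of colliding pairs is at most
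$$
8T\cdot\frac{2T}{N}\cdot7b\cdot(2\rho)^2=\frac{448\,Q^2b}{N}=\frac{896}{W}\le\frac1s
$$
for large $s$. Disjoint pairs occur independently, so there are $s$ disjoint colliding pairs with probability at most $s^{-s}$.

If there are not, a maximal family of disjoint pairs gives a set $J$ of fewer than $2s$ events that meets every colliding pair in the interval. Split the events colliding with a given $\tau\in J$ into four classes, according to the sign of their time difference from $\tau$ and the sign of their displacement from $\tau$ modulo $N$. Any two events in one class collide with each other, so each class contains at most one event outside $J$. At most $2s+8s=10s$ events are therefore involved in collisions. This proves (G3).

**The initial interval.** In $[1,8T]$, the expected numbers of faults, colliding pairs, and pairs of sparks within $2\Lambda$ are at most $8/s$, $1/s$, and $16T\Lambda\rho^2=16/s$, respectively. Markov's inequality proves (G4). ∎
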